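# From Quantiles to Ensembles: How Many Bootstrap Samples Does Bayes-UCBVI Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes-UCBVI (Tiapkin et al., 2022a) explores an episodic Markov decision process by planning with posterior quantiles. Its implementations replace each quantile by the $k$-th largest of $B$ Bayesian bootstrap samples, whose weights are either frozen or redrawn in every episode. We determine what these approximations cost. With frozen weights and $n_0$ pseudo-transitions, the worst-case expected regret is
$$\widetilde\Theta\Big(\sqrt{H^3SAT}+\frac{k}{B}\cdot\frac{HT}{n_0}\Big)$$
for $T\ge HS^3A$, $n_0\le\sqrt{T/(HSA)}$ and $k\le (B+1)/2$. Here $H$ is the horizon, and $S$, $A$, $T$ count states, actions and episodes. Up to logarithms, an ensemble of size $\sqrt{T/(HSA)}/n_0$ is therefore necessary and sufficient for minimax regret. With redrawn weights and fixed $S,A,H,n_0$, the regret is $\widetilde\Theta(\sqrt T+\frac kB T^{1-1/k})$. So for every fixed $B$, the largest and second largest samples give square-root regret, and no other rank does. Both upper bounds rest on a new maximal inequality for the Bayesian bootstrap, which holds over all sample sizes at once and scales with the variance.

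## 1 Introduction

A reinforcement learning agent has to try actions whose value is uncertain. A common way to measure this uncertainty is to fit several value functions to randomly reweighted data, and then to trust one of the higher estimates. We ask how many estimates are needed, and which one should be trusted.

Tiapkin et al. (2022a) gave this recipe a foundation by extending Bayes-UCB (Kaufmann et al., 2012) to Markov decision processes (MDPs). Their algorithm, Bayes-UCBVI, adds $n_0$ optimistic pseudo-transitions to the data and backs up a quantile of the Bayesian bootstrap (Rubin, 1981). They prove regret $\widetilde O(\sqrt{H^3SAT})$ for *exact* quantiles whose tail probability decays like $n^{-9/2}$ in the visit count $n$, with $n_0$ in the hundreds.

Their tabular experiments instead use $n_0=1$ and the $0.85$-quantile of $64$ samples, that is, the tenth largest. One implementation redraws the samples in every episode. The other, Incr-Bayes-UCBVI, keeps its weights forever and is the basis of their deep RL agent. Their theorem covers neither.

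Later guarantees for small ensembles use samples that are more dispersed than the bootstrap. OPSRL (Tiapkin et al., 2022b) takes the maximum of logarithmically many draws from an inflated posterior. Cassel and Rosenberg (2026) use logarithmically many estimates, each built from a fraction of the data. In linear bandits of dimension $d$, Janz et al. (2026) show that $O(d\log T)$ suitably perturbed models suffice and that $\Omega(d)$ are needed. These results might suggest that a logarithmic ensemble is also enough for Incr-Bayes-UCBVI. We show that it is not.

Our contributions are the following.

- We determine the worst-case regret of Incr-Bayes-UCBVI, and of Bayes-UCBVI at a fixed quantile level. The bounds match up to logarithms in $S,A,H,T,B,k$ and $n_0$ simultaneously (Theorem 3.1 and Corollary 3.2).
- For redrawn samples, we show that the regret exponent is $\max\{1/2,\,1-1/k\}$. It depends on the rank $k$, and not on the quantile level that this rank approximates (Theorem 3.3).
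- We bound the probability that a bootstrap quantile *ever* falls a given distance below the mean (Theorem 3.4).

| Backup | Worst-case regret | At the parameters of the experiments |
|---|---|---|
| Exact quantile of level $1-\eta$ | $\sqrt T+\eta T$ | $T$ |
| $k$-th largest of $B$, frozen | $\sqrt T+\frac kBT$ | $T$ |
| $k$-th largest of $B$, redrawn | $\sqrt T+\frac kBT^{1-1/k}$ | $T^{9/10}$ |

*Table 1. Matching upper and lower bounds, up to logarithms, for fixed $S,A,H,n_0$.*

## 2 Setting

We consider an episodic MDP with $S\ge2$ states, $A\ge2$ actions, horizon $H\ge2$ and initial state $s_1$. Each triple $x=(h,s,a)$ has a known reward $r_x\in[0,1]$ and an unknown transition law $p_x$. We write $p_xf$ and $\operatorname{Var}_x(f)$ for the mean and variance of $f$ under $p_x$.

**Policies and regret.** A deterministic policy $\pi$ has values $V_h^\pi$, and $\mathbb E_\pi$ averages over its trajectory $x_h=(h,s_h,a_h)$. We fix an optimal policy $\pi^\star$, with values $V^\star,Q^\star$, and set $\operatorname{gap}(\pi)=V_1^\star(s_1)-V_1^\pi(s_1)$. An agent playing $\pi^1,\dots,\pi^T$ has regret $\mathfrak R^T=\sum_t\operatorname{gap}(\pi^t)$. Its worst-case regret $\overline{\mathfrak R}^T$ is the supremum of $\mathbb E\,\mathfrak R^T$ over MDPs of the given size.

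**Counts.** Each triple has its own i.i.d. sequence $s_1^x,s_2^x,\dots$ with law $p_x$, and its $i$-th visit reveals $s_i^x$. The number of visits before episode $t$ is $n_x^t$. The pseudo-count is $\bar n_x^t=n_x^t+n_0$, where $n_0\ge1$ is an integer.

**Additional notation.** The letters $c,C$ denote positive absolute constants that may change from line to line. We write $a\lesssim b$ for $a\le Cb$.

## 3 Algorithms

A *weight sequence* consists of independent variables $z_0\sim\mathrm{Gamma}(n_0,1)$ and $z_1,z_2,\ldots\sim\mathrm{Exp}(1)$. It defines the bootstrap sample
$$Z_{x,n}f=\frac{z_0(H-h)+\sum_{i=1}^nz_if(s_i^x)}{z_0+\dots+z_n}.$$
The term $H-h$ is the value of an absorbing pseudo-state with reward one, as in the experiments of Tiapkin et al. (2022a). We study three backups $U^t_{x,n}f$.

- **Exact.** This is the quantile $\inf\{v:\mathbb P_z(Z_{x,n}f\le v)\ge1-\eta\}$.
- **Frozen.** Each triple draws $B$ independent weight sequences once, and uses the $k$-th largest of the resulting samples. This is Incr-Bayes-UCBVI.
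- **Redrawn.** This is the same, except that all sequences are drawn anew in every episode.

In episode $t$ the agent computes
$$V^t_{H+1}=0,\qquad Q_h^t(s,a)=r_x+U^t_{x,n_x^t}V^t_{h+1},\qquad V_h^t(s)=\max_aQ_h^t(s,a).$$
It then follows a greedy policy $\pi^t$, with a fixed tie-breaking rule. All three backups are monotone in $f$, and $0\le V_h^t\le H-h+1$.

For the two ensembles we put $\eta=k/(B+1)$. For the exact backup we put $B=\lceil1/\eta\rceil$. Finally, let
$$L=\log(8HSATB),\qquad M=HSAL\,(SL+n_0).$$
The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $L$.

### 3.1 Analysis

**Theorem 3.1.** *Consider the exact or frozen backup with $\eta\le1/2$, and let $\ell=\log(2e/\eta)$.*

*(i) For every $T$,*
$$\overline{\mathfrak R}^T\lesssim L\sqrt{H^3SAT}+HM+L^5\,\frac{\eta HT}{n_0}.$$

*(ii) There is an MDP on which $\mathbb E\,\mathfrak R^T\ge c\,\eta HT/(n_0\ell^{5/2})$ for all $T\ge Cn_0^2\ell$.*

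*(iii) If $H\ge3$, there is an MDP on which $\liminf_T\mathfrak R^T/T\ge c\,\eta H/(n_0\ell^{5/2})$ with probability at least $1-\exp(-cS\eta/\ell^{3/2})$.*

By (iii), linear regret can be the typical outcome once the number of states is much larger than the ensemble.

Domingues et al. (2021) prove $\overline{\mathfrak R}^T\ge c\sqrt{H^3SAT}$ for every agent, provided that $T\ge HSA$ and
$$S\ge6,\qquad S=3+\frac{A^d-1}{A-1}\ \text{ for an integer }d\le H/3.\tag{1}$$

**Corollary 3.2.** *Assume (1), $T\ge HS^3A$, $n_0\le\sqrt{T/(HSA)}$ and $\eta\le1/2$. For the exact and frozen backups,*
$$\overline{\mathfrak R}^T=\widetilde\Theta\Big(\sqrt{H^3SAT}+\frac{\eta HT}{n_0}\Big).$$

*Proof.* The assumptions give $HM\lesssim L^2\sqrt{H^3SAT}$, so (i) gives the upper bound. The lower bound follows from (ii) and the minimax bound. When $T<Cn_0^2\ell$ the latter suffices, because then $\eta HT/n_0\lesssim H\sqrt T$. ∎

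**Theorem 3.3.** *Consider the redrawn backup with $1\le k\le B$, and let $\theta=(1+C\eta L^4)^{SH}-1$. Then*
$$\overline{\mathfrak R}^T\lesssim(1+\theta)L\sqrt{H^3SAT}+HM+\theta HM^{1/k}\,T^{1-1/k}.$$
*If $T\ge Cn_0^2L$, then $\overline{\mathfrak R}^T\ge c\,\eta T^{1-1/k}/(n_0L^{3/2})$. For fixed $S,A,H,n_0$, and uniformly in $B$ and $k$,*
$$\overline{\mathfrak R}^T=\widetilde\Theta\Big(\sqrt T+\frac kB\,T^{1-1/k}\Big).$$

In the last display, the hidden power of $L$ depends on $SH$. Once $B\ge kSHL^4$ we have $\theta\lesssim SH\eta L^4$, and the upper bound is polynomial in all parameters.

**Ensemble size.** In the range of Corollary 3.2, Incr-Bayes-UCBVI is minimax optimal if and only if
$$Bn_0/k\ \gtrsim\ \sqrt{T/(HSA)},$$
where both statements are up to logarithms. Ensemble members and pseudo-transitions thus enter only through their product. For exact quantiles with $n_0=1$, the largest admissible tail probability is about $\sqrt{HSA/T}$.

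**Comparison with other under-optimistic agents.** EQO (Lee and Oh, 2025) and MORE-UCBVI (Zamir et al., 2026) also allow their estimates to fall below $V^\star$. The latter attains the minimax rate with no logarithm in the leading term, which we do not improve. Like these works and MOSS (Audibert and Bubeck, 2009), we charge the regret for the expected shortfall. Their bonuses are designed to make it small, whereas we have to compute it, from both sides, for a given algorithm. Our extreme case $B=1$, $n_0\approx\sqrt{T/(HSA)}$ resembles the $1/n$ bonus of EQO.

**Comparison with bandit lower bounds.** In our lower bounds, the best action has unlucky early data and is then abandoned. Fan and Glynn (2021) show that this mechanism causes heavy regret tails in bandits, and polynomial regret when the variance is underestimated. In Theorem 3.3 the model is not misspecified, and the rank alone produces the exponent.

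### 3.2 Proof sketch

**Step 1. A maximal inequality.** Let $X_1,X_2,\dots$ be i.i.d. in $[0,1]$, with mean $\mu$ and variance $\sigma^2$. Define
$$Z_n=\frac{z_0+\sum_{i=1}^nz_iX_i}{z_0+\dots+z_n},\qquad K_n(u)=\mathbb P(Z_n\ge u\mid X_1,\dots,X_n).\tag{2}$$

**Theorem 3.4.** *There is an absolute constant $\eta_0>0$ such that, for all $0<\eta\le\eta_0$, $\Delta>0$ and $n_0\ge1$,*
$$\mathbb P\big(\exists n:\ K_n(\mu-\Delta)\le\eta\big)\lesssim\eta\log\frac1\eta\cdot\log\Big(1+\frac{2\sigma^2}{n_0\Delta(1-\mu+\Delta)}\Big).$$

For a single $n$ and $n_0=1$, the sharp bound $\mathbb P(K_n(\mu)\le\eta)\le\eta$ was conjectured by Gaffke (2005) and proved by Vlassis and Thomas (2026). Summing it over $n<T$ loses a factor $T$ and gives no gain from $\sigma^2$ or $n_0$.

The conditional tail bounds of Tiapkin et al. (2022a,b) and Belomestny et al. (2023) require a large $n_0$. We use log-concavity instead, and compare $1/K_n$ directly with a mixture of supermartingales.

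**Step 2. Regret without optimism.** The regret is at most the usual estimation error plus twice the total shortfall $\sum_td_t$, where
$$d_t=\big(V_1^\star(s_1)-V_1^t(s_1)\big)_+.$$

**Step 3. Frozen weights.** We run value iteration with the least favourable count at every triple. This bounds all the $V^t$ from below and preserves independence between steps. By Theorem 3.4, each step loses about $\eta/n_0$ times a variance divided by the distance to the pseudo-value. A logarithmic potential shows that these ratios sum to $\widetilde O(H)$.

**Step 4. Redrawn weights.** A triple whose posterior tail is $y$ is optimistic with probability about $(y/\eta)^k$. It can stay unexplored for $T$ episodes if $y\approx\eta T^{-1/k}$. Such a tail occurs with probability about $y$, which gives $\eta T^{1-1/k}$.

## 4 Conclusion

At any fixed count, the frozen and redrawn backups have the same law. Their dependence across episodes is enough to change the regret exponent. A frozen ensemble needs polynomial size unless the prior is heavy, and a redrawn ensemble of fixed size needs rank one or two. Two questions remain open.

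**Size dependence for redrawn weights.** Theorem 3.3 is tight in $B$, $k$ and $T$. We have not determined the correct dependence on $S,A,H,n_0$.

**Logarithms.** The linear terms in Theorem 3.1(i) and (ii) differ by logarithmic factors. It would be interesting to know the long-run regret per episode up to a constant.

# Appendix

## A Notation and Standard Facts

We write $\operatorname{kl}$ for the Bernoulli relative entropy and $\Phi$ for the standard normal distribution function. We use four known results.

**(F1)** A centred log-concave variable $Y$ with variance $v^2>0$ satisfies $\mathbb P(Y\ge0)\ge1/e$, and its density at $0$ is at least $1/(8v)$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). Its hazard rate is nondecreasing, so
$$\mathbb P(0\le Y\le1)\ge e^{-1}\big(1-e^{-1/(8v)}\big)\ge c/(1+v).$$

**(F2)** A martingale $Y_n$ started at $0$, whose increments have conditional variances $v_i$, satisfies $\mathbb P(\exists n:Y_n\ge a+b\sum_{i\le n}v_i)\le1/(1+ab)$ for $a,b>0$ (Dubins and Savage, 1965).

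**(F3)** For integers $1\le j\le n/2$, we have $\mathbb P(\mathrm{Bin}(n,\frac12)\le j)\ge\Phi\big(-\sqrt{2n\operatorname{kl}(j/n,1/2)}\big)$ (Zubkov and Serov, 2013).

**(F4)** For positive integers $a,b$ and $\frac a{a+b}\le u<1$, we have $\mathbb P(\mathrm{Beta}(a,b)\ge u)\le\exp\big(-(a+b)\operatorname{kl}(\frac a{a+b},u)\big)$ (Tiapkin et al., 2022a, Lemma D.1).

For the ensembles, define
$$q(y)=\mathbb P(\mathrm{Bin}(B,y)\ge k),\qquad\bar\eta=\min\{1,(2k+24L)/B\}\lesssim L\eta.$$
Then
$$q(\bar\eta)\ge1-e^{-3L},\qquad q(y)\ge q(\bar\eta)\min\{1,y/\bar\eta\}^k.\tag{3}$$
The first bound is Chernoff's inequality. The second holds because $q$ is nondecreasing, while $q(y)/y^k$ is proportional to $\int_0^1s^{k-1}(1-ys)^{B-k}ds$ and hence nonincreasing.

## B Dirichlet Boundary Crossing over Time

This appendix concerns the scalar model (2). We denote its exact or frozen backup by $U_n$.

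### B.1 Proof of Theorem 3.4

Fix $u<1$. Put $\xi_0=1-u$ and $\xi_i=X_i-u\le\xi_0$. For $0\le\lambda<1/\xi_0$, let
$$N_n(\lambda)=\prod_{i=1}^n(1-\lambda\xi_i),\qquad\nu(d\lambda)=(1-\lambda\xi_0)^{n_0-1}\frac{d\lambda}\lambda.$$
Tilting the exponential weights goes back to Riou and Honda (2020), and mixing over $\lambda$ to Robbins (1970). Both are used by Tiapkin et al. (2022a). Our measure $\nu$ has infinite mass, so we integrate $(N_n-2)_+$ in place of $N_n$. This truncation also produces the dependence on the variance.

**Lemma B.1.** *There is an absolute $\eta_0\in(0,1/e)$ such that $K_n(u)\le\eta\le\eta_0$ implies*
$$\int(N_n(\lambda)-2)_+\,\nu(d\lambda)\ge\frac c{\eta\log(1/\eta)}.$$

*Proof.* Fix the data. Let $\alpha_0=n_0$ and $\alpha_i=1$ for $i\ge1$. All sums run over $0\le i\le n$.

The variable $Y=\sum z_i\xi_i$ is log-concave, and $\mathbb P(Y\ge0)=K_n(u)<1/e$. By (F1), $\mathbb EY<0$. Therefore
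$$I(\lambda)=\sum\alpha_i\log(1-\lambda\xi_i)=-\log\mathbb Ee^{\lambda Y}$$
attains its maximum $I_*>0$ at some $\lambda_*\in(0,1/\xi_0)$. Set
$$y_i=\frac{\lambda_*\xi_i}{1-\lambda_*\xi_i}\in(-1,y_0],\qquad v^2=\sum\alpha_iy_i^2.$$
Stationarity gives $\sum\alpha_iy_i=0$, so $I_*=\sum\alpha_i(y_i-\log(1+y_i))$. For $b\ge0$ and $-1<y\le b$,
$$y-\log(1+y)=\int_0^y\frac{s\,ds}{1+s}\ge\frac{y^2}{2(1+b)}.\tag{4}$$
Hence $v^2\le2(1+y_0)I_*$, and
$$(1+v)^2\le4(1+y_0)(1+I_*).\tag{5}$$

*The tail.* Under the law tilted by $e^{\lambda_*Y}$, the variable $\lambda_*Y$ is log-concave and centred, with variance $v^2$. By (F1),
$$K_n(u)=e^{-I_*}\,\mathbb E_*\big[e^{-\lambda_*Y};Y\ge0\big]\ge\frac{c\,e^{-I_*}}{1+v}.$$
Let $F=(1+y_0)e^{I_*}/(1+v)$. By (5), both $F\ge c/(\eta(1+I_*))$ and $F\ge e^{I_*/2}/2$ hold. Use the first when $I_*\le2\log(1/\eta)$ and the second otherwise. This gives
$$F\ge\frac{c}{\eta\log(1/\eta)}.$$
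Choose $\eta_0$ small enough that this forces $F\ge8$.

*The mixture.* Let $\lambda=(1-s)\lambda_*$ with $0\le s\le s_0=1/(2+2v)$. Then $|sy_i|\le1/2$, so
$$I(\lambda)-I_*=\sum\alpha_i\log(1+sy_i)\ge-s^2v^2\ge-\tfrac14,\qquad1-\lambda\xi_0=\frac{1+sy_0}{1+y_0}\le\frac{3}{2(1+y_0)}.$$
It follows that
$$N_n(\lambda)(1-\lambda\xi_0)^{n_0-1}=\frac{e^{I(\lambda)}}{1-\lambda\xi_0}\ge\frac{(1+v)F}2.$$
In particular $N_n(\lambda)\ge4$, so $(N_n(\lambda)-2)_+\ge N_n(\lambda)/2$. This range of $\lambda$ has $d\lambda/\lambda$-measure at least $s_0$. The integral is therefore at least $F/8$. ∎

**Lemma B.2.** *Let $u=\mu-\Delta$ with $\Delta>0$. For every bounded stopping time $\tau$,*
$$\mathbb E(N_\tau(\lambda)-2)_+\le\min\{1,\,2\lambda\sigma^2/\Delta\}.$$

*Proof.* The process $N_n$ is a nonnegative supermartingale, which gives the bound $1$. We may therefore assume $\lambda>0$ and $\lambda\sigma^2\le\Delta/2$. Since $\lambda\Delta\le\lambda\xi_0<1$,
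$$\mathbb E(1-\lambda\xi_1)^2=(1-\lambda\Delta)^2+\lambda^2\sigma^2\le1-\lambda\Delta/2.$$
Dropping the drift gives $N_n\le1+Y_n$, where $Y_n=\lambda\sum_{i=1}^nN_{i-1}(\mu-X_i)$ is a martingale. Moreover,
$$\mathbb EY_\tau^2\le\lambda^2\sigma^2\sum_{i\ge0}(1-\lambda\Delta/2)^i=2\lambda\sigma^2/\Delta.$$
Conclude with $(N_\tau-2)_+\le(Y_\tau-1)_+\le Y_\tau^2$. ∎

*Proof of Theorem 3.4.* Let $\tau$ be the first $n$ with $K_n(\mu-\Delta)\le\eta$, and let $a=2\sigma^2/\Delta$. Apply the two lemmas at time $\tau\wedge m$ and let $m\to\infty$. This gives
$$\mathbb P(\tau<\infty)\lesssim\eta\log\frac1\eta\int_0^{1/\xi_0}\min\{a,1/\lambda\}\,(1-\lambda\xi_0)^{n_0-1}d\lambda.$$
The first factor in the integrand is nonincreasing. The second lies in $[0,1]$ and has integral $1/(n_0\xi_0)$. The integral is therefore at most
$$\int_0^{1/(n_0\xi_0)}\min\{a,1/\lambda\}\,d\lambda\le2\log\Big(1+\frac a{n_0\xi_0}\Big).\qquad∎$$

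### B.2 Expected shortfall

**Lemma B.3.** *For $m\le\infty$, we have $(1-\eta)\,\mathbb P(\exists n<m:U_n<u)\le\mathbb P(\exists n<m:Z_n<u)$.*

*Proof.* For the exact backup, condition on the data. At the first $n$ with $U_n<u$, the event $Z_n<u$ has probability at least $1-\eta$.

For the frozen backup, $U_n<u$ requires at least $B-k+1\ge(1-\eta)B$ of the samples to fall below $u$. Apply Markov's inequality to the number of sequences that ever do so. ∎

**Lemma B.4.** *Let $\eta\le1/2$, $\varepsilon=1/(HT)$ and $D=\max_{n<T}(\mu-U_n)_+$. Then*
$$\mathbb ED\lesssim\varepsilon+\frac{\eta L^4\sigma^2}{n_0(1-\mu+\varepsilon)}.$$

*Proof.* If $\sigma=0$, then $D=0$. Otherwise fix $\Delta\in[\varepsilon,1]$, and put $u=\mu-\Delta$ and $w=\sigma^2/(n_0\Delta\xi_0)$. It suffices to prove
$$\mathbb P(D>\Delta)\lesssim\varepsilon+\eta L^3w$$
and integrate over $\Delta$. Let $\eta'=\eta$ for the exact backup and $\eta'=\bar\eta$ for the frozen one.

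*Case $\eta'\le\eta_0$.* Suppose that the data satisfy $K_n(u)>\eta'$ for all $n$. Then the exact backup never falls below $u$. By (3), the frozen backup does so at some $n<T$ with conditional probability at most $Te^{-3L}\le\varepsilon$. By Theorem 3.4, the remaining data have probability at most $C\eta L^2w$.

*Case $\eta'>\eta_0$.* Here $\eta L\ge c$. The event $Z_n<u$ reads
$$\sum_{i=1}^nz_i(\mu-X_i)>z_0\xi_0+\Delta\sum_{i=1}^nz_i.$$
With probability at least $1-2\varepsilon$, we have $z_0\ge\varepsilon$ and $z_i\le3L$ for $1\le i<T$. Given such weights, apply (F2) with $a=z_0\xi_0$ and $b=\Delta/(3L\sigma^2)$. A crossing at some $n<T$ then has probability at most $3L\sigma^2/(z_0\xi_0\Delta)$.

Finally, $\mathbb E[1/z_0;z_0\ge\varepsilon]\lesssim L/n_0$. Lemma B.3 now gives $\mathbb P(D>\Delta)\lesssim\varepsilon+L^2w\lesssim\varepsilon+\eta L^3w$. ∎

### B.3 A converse

**Lemma B.5.** *Let the $X_i$ be Bernoulli$(1/2)$. For $y\in(0,1/2]$, put $\ell=\log(e/y)$ and $u=\frac12e^{-8/(n_0\ell)}$. There is a deterministic $n\le Cn_0^2\ell$ such that $\mathbb P(K_n(u)\le y)\ge cy/\sqrt\ell$.*

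*Proof.* Note that $u\ge u_0=e^{-8}/2$. Take $n=\lceil C_1n_0^2\ell\rceil$ for a large absolute constant $C_1$, and let $\bar n=n+n_0$. By Pinsker's inequality, some $w\in[u-\sqrt{\ell/(2n)},\,u)$ satisfies $\bar n\operatorname{kl}(w,u)=\ell$. Put $j=\lfloor\bar nw\rfloor-n_0$, so that
$$w-(n_0+1)/n\le j/n\le w.$$
Given the data, $Z_n$ has law $\mathrm{Beta}(n_0+\sum X_i,\,n-\sum X_i)$. By (F4), $\sum X_i\le j$ implies $K_n(u)\le e^{-\ell}\le y$.

For large $C_1$, the numbers $j/n$, $w$, $u$ and $1/2$ lie in $[u_0/2,1/2]$, within $C/n_0$ of each other. On this interval, both partial derivatives of $\operatorname{kl}(a,b)$ are at most $C|a-b|$ in absolute value. Hence
$$n\operatorname{kl}(j/n,1/2)\le n\operatorname{kl}(w,u)+\frac{Cn}{n_0}\Big(\frac{n_0}n+\frac1{n_0\ell}\Big)\le\ell+C.$$
By (F3), $\mathbb P(\sum X_i\le j)\ge\Phi(-\sqrt{2\ell+C})\ge cy/\sqrt\ell$. ∎

## C Proofs of the Upper Bounds

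### C.1 Concentration events

Call episode $t$ *accurate* if, for every $x=(h,s,a)$ and every $f$ with values in $[0,H-h]$,
$$\big|U^t_{x,n_x^t}f-p_xf\big|\le C\left[\sqrt{\frac{L\operatorname{Var}_x(V^\star_{h+1})}{\bar n_x^t}}+\sqrt{\frac{SL\operatorname{Var}_x(f-V^\star_{h+1})}{\bar n_x^t}}+\frac{H(SL+n_0)}{\bar n_x^t}\right].\tag{6}$$

**Lemma C.1.** *For both ensembles, and for the exact backup with $\eta\le1/2$, all $T$ episodes are accurate with probability at least $1-e^{-10L}$.*

*Proof.* Fix $x$ and $n<T$, and consider one weight sequence. Let $\bar n=n+n_0$ and $L'=20L$. We first prove (6) for $Z_{x,n}$. It is trivial if $\bar n<8L'$, so assume otherwise.

Put $Y(g)=\sum_{i=1}^nz_i(g(s_i^x)-p_xg)$. If $g$ has values in $[0,b]$, the summands are i.i.d. and centred. Their $j$-th absolute moment is at most $j!\operatorname{Var}_x(g)b^{j-2}$ for $j\ge2$. By Bernstein's inequality,
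$$|Y(g)|\le2\sqrt{nL'\operatorname{Var}_x(g)}+bL'$$
except with probability $2e^{-L'}$. Apply this to $V^\star_{h+1}$ and to the $S$ indicators $\mathbf 1_{s'}$.

For every $g$ we have $Y(g)=\sum_{s'}(g(s')-p_xg)Y(\mathbf 1_{s'})$. By Cauchy–Schwarz, simultaneously for all $|g|\le H$,
$$|Y(g)|\lesssim\sqrt{nSL\operatorname{Var}_x(g)}+HSL.$$
Chernoff bounds give $z_0\le2(n_0+L')$ and $\sum_{i=0}^nz_i\ge\bar n/2$, each except with probability $e^{-L'}$. Since
$$Z_{x,n}f-p_xf=\frac{z_0(H-h-p_xf)+Y(V_{h+1}^\star)+Y(f-V_{h+1}^\star)}{z_0+\dots+z_n},$$
the sample satisfies (6) for all $f$, except with probability $\delta=(2S+4)e^{-20L}$.

An order statistic satisfies (6) whenever all $B$ samples do. For the exact backup, Markov's inequality shows that the failure probability given the data is below $\eta$, except with probability $\delta/\eta\le B\delta$. In that case the quantile satisfies (6), because $\eta\le1/2$. A union bound over $t,x,n$ completes the proof. ∎

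### C.2 Regret without optimism

Define
$$w_t(\pi)=\mathbb E_\pi\sum_h\frac1{\bar n^t_{x_h}},\qquad\varphi(w)=H\sqrt{Lw}+H(SL+n_0)w.$$
The next proof uses the variance recursions of Azar et al. (2017) and Zhang et al. (2021).

**Lemma C.2.** *In an accurate episode $t$, for every policy $\pi$,*
$$\operatorname{gap}(\pi^t)\le2d_t+C\varphi(w_t(\pi^t)),\qquad d_t\le2\operatorname{gap}(\pi)+C\varphi(w_t(\pi)).$$

*Proof.* It suffices to treat two cases: $\pi=\pi^t$ for the first claim, and $d_t>0$ for the second. Write $g=\operatorname{gap}(\pi)$ and $w=w_t(\pi)$, and let
$$e_x=Q_h^t(s,a)-r_x-p_xV^t_{h+1},\qquad E=\mathbb E_\pi\sum_h|e_{x_h}|,\qquad G=\mathbb E_\pi\sum_h\big(V_h^t(s_h)-Q_h^t(s_h,a_h)\big)\ge0.$$
Telescoping gives $V_1^t(s_1)-V_1^\pi(s_1)=G+\mathbb E_\pi\sum_he_{x_h}$. In the first case, $G=0$ and $g\le d_t+E$. In the second, $G+d_t\le g+E$. So $G\le g+E$ in both cases.

For any functions with $|f_h|\le H$ and $f_{H+1}=0$,
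$$\mathbb E_\pi\sum_h\operatorname{Var}_{x_h}(f_{h+1})\le\mathbb E_\pi\sum_h\big(f_h(s_h)^2-(p_{x_h}f_{h+1})^2\big)\le2H\,\mathbb E_\pi\sum_h|f_h(s_h)-p_{x_h}f_{h+1}|.$$
For $f=V^\star$, the differences on the right are nonnegative and telescope, so the bound is at most $2H^2$. For $f=V^t-V^\star$, they equal $(V^t-Q^t)+e-(V^\star-Q^\star)$. The bound is then at most $2H(G+E+g)\le4H(E+g)$.

Summing (6) along the trajectory and applying Cauchy–Schwarz,
$$E\le C\varphi(w)+C\sqrt{SLwH(E+g)}\le C\varphi(w)+(E+g)/4.$$
Thus $E\le C\varphi(w)+g/3$. Substitute this into $g\le d_t+E$ and into $d_t\le g+E$, respectively. ∎

Let $y_t=\sum_h1/\bar n^t_{x_h^t}\in[0,H]$, computed along the trajectory of episode $t$. Its conditional mean, given the past and $\pi^t$, is $w_t(\pi^t)$. Harmonic sums give $\sum_ty_t\le HSAL$. By Lemmas C.1 and C.2 and the concavity of $\varphi$,
$$\mathbb E\,\mathfrak R^T\lesssim L\sqrt{H^3SAT}+HM+\mathbb E\sum_td_t.\tag{7}$$

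### C.3 Proof of Theorem 3.1(i)

Here the backups $U_{x,n}$ do not depend on $t$. Set $W_{H+1}=0$. For $x=(h,s,\pi^\star_h(s))$, define recursively
$$D_x=\max_{n<T}\big(p_xW_{h+1}-U_{x,n}W_{h+1}\big)_+,\qquad W_h(s)=r_x+p_xW_{h+1}-D_x.$$
Backward induction and monotonicity give $0\le W_h\le V_h^\star$ and $W_h\le V_h^t$ for all $t\le T$. Hence
$$d_t\le V_1^\star(s_1)-W_1(s_1)=\mathbb E_{\pi^\star}\sum_hD_{x_h}.$$

Let $\varepsilon=1/(HT)$ and $J_h=H-h+1-W_h+\varepsilon$, so that $J_h\in[\varepsilon,H+1]$. The function $W_{h+1}$ depends only on the transitions and weights of steps after $h$. It is therefore independent of those of $x$.

For $h<H$, apply Lemma B.4 conditionally on $W_{h+1}$, with $X_i=W_{h+1}(s_i^x)/(H-h)$. We obtain
$$\mathbb E[D_x\mid W_{h+1}]\lesssim\frac1T+\frac{\eta L^4}{n_0}\cdot\frac{\operatorname{Var}_x(J_{h+1})}{p_xJ_{h+1}}.$$
For $h=H$ we have $D_x=0$.

Next apply (4) with $y=J_{h+1}/p_xJ_{h+1}-1$ and $1+b=(H+1)/p_xJ_{h+1}$, and average under $p_x$. Since $p_xJ_{h+1}\le J_h(s)$,
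$$\frac{\operatorname{Var}_x(J_{h+1})}{2(H+1)\,p_xJ_{h+1}}\le\log p_xJ_{h+1}-p_x\log J_{h+1}\le\log J_h(s)-p_x\log J_{h+1}.$$
Under $\mathbb E_{\pi^\star}$, the right side telescopes to at most $\log((H+1)/\varepsilon)\lesssim L$. Therefore
$$\mathbb Ed_t\lesssim H/T+\eta HL^5/n_0.$$
Insert this into (7). ∎

### C.4 Proof of the upper bound in Theorem 3.3

**Probability of optimism.** For each $x=(h,s,\pi_h^\star(s))$ with $h<H$, consider the model (2) with $X_i=V_{h+1}^\star(s_i^x)/(H-h)$. Define
$$m_x=\min_{n<T}K_n\Big(\mu-\frac1{H^2T}\Big),\qquad R_x=\min\{1,m_x/\bar\eta\},\qquad R=\prod_xR_x.$$
There are at most $SH$ factors, and they are independent. Let $\mathcal F_t$ be the history before the weights of episode $t$ are drawn.

Consider the events $U^t_{x,n_x^t}V^\star_{h+1}\ge p_xV^\star_{h+1}-1/(HT)$. Given $\mathcal F_t$, they are independent and have probabilities at least $q(m_x)$. The backups are monotone and satisfy $U(f-b)\ge Uf-b$ for constants $b\ge0$. So if all these events occur, backward induction gives $d_t\le1/T$. By (3),
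$$\mathbb P(d_t\le1/T\mid\mathcal F_t)\ge R^k/2\qquad\text{for all }t\le T.\tag{8}$$

Theorem 3.4 gives $\mathbb P(m_x\le y)\lesssim Ly\log(e/y)$, and this is trivial for $\eta_0<y\le1$. With $\gamma=1-1/L$, it follows that
$$\mathbb E[R_x^{-\gamma};R_x<1]\le\mathbb P(m_x\le\bar\eta)+\int_0^1y^{-\gamma-1}\,\mathbb P(m_x\le\bar\eta y)\,dy\lesssim\bar\eta L^3\lesssim\eta L^4.$$
By independence,
$$\mathbb E[R^{-\gamma};R<1]\le\prod_x\big(1+\mathbb E[R_x^{-\gamma};R_x<1]\big)-1\le\theta.\tag{9}$$

**A good event.** Let $\bar w_t=\mathbb E[w_t(\pi^t)\mid\mathcal F_t]=\mathbb E[y_t\mid\mathcal F_t]$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le t}(\bar w_i/2-y_i)/H\big)$ is a supermartingale. By Markov's inequality and Lemma C.1, the following all hold except with probability $C/T$:

- all episodes are accurate;
- $\mathbb P(\text{episode }t\text{ is not accurate}\mid\mathcal F_t)\le1/(4T)$ for all $t\le T$;
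- $\sum_t\bar w_t\le4HSAL$.

The exceptional event contributes at most $CH$ to $\mathbb E\sum_td_t$. We work on its complement.

**Total shortfall.** As in Russo (2019), we compare the actual draw with an optimistic draw that could have occurred. Suppose that $R^k\ge1/T$. By (8), with conditional probability at least $R^k/4$, episode $t$ is accurate and has $d_t\le1/T$. One of these outcomes must have a greedy policy $\pi$ with $w_t(\pi)\le4\bar w_t/R^k$.

The first inequality of Lemma C.2, applied to that outcome, gives
$$\operatorname{gap}(\pi)\lesssim1/T+\varphi(\bar w_t/R^k).$$
The second inequality, applied to the actual draw and this $\pi$, gives the same bound for $d_t$.

Put $a=HSAL^2/T$ and $b=M/T$, so that $1/T\le a\le b$. By the concavity of $\varphi$ and the bound $d_t\le H$,
$$\sum_td_t\lesssim1+HT\Big(\min\{1,\sqrt{a/R^k}\}+\min\{1,b/R^k\}\Big).\tag{10}$$
If $R^k<1/T$, then (10) holds trivially.

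On $\{R=1\}$, the right side of (10) is at most $C(L\sqrt{H^3SAT}+HM)$. On $\{R<1\}$, let $k'=\max\{k,2\}$. Since $T^{1/L}\le e$, the two minima sum to at most
$$(a/R^k)^{\gamma/k'}+(b/R^k)^{\gamma/k}\lesssim\big(\sqrt a+b^{1/k}\big)R^{-\gamma}.$$
Take expectations, use (9), and insert the result into (7). ∎

## D Proofs of the Lower Bounds

Both constructions use two states $s_+$ and $s_-$. Unspecified rewards are zero, and unspecified transitions lead to $s_-$.

### D.1 Proof of Theorem 3.1(ii) and (iii)

Apply Lemma B.5 with $y=\eta/2$ to obtain $u$ and $n$. Let $\mu_2=\frac12e^{-4/(n_0\ell)}$. At step $1$, action $1$ leads to $s_+$ with probability $1/2$, and every other action does so with probability $\mu_2$. From step $2$ on, both states are absorbing, and $s_+$ pays reward $1$.

In every episode, $V_2^t(s_+)=H-1$ and $V_2^t(s_-)\le H-2$. The first of these equals the pseudo-value at step $1$. So the Q-values at step $1$ are a common increasing affine function of the scalar backups for $X_i=\mathbf 1\{s_i^x=s_+\}$. Denote the scalar backup of action $a$ at count $m$ by $U_m^a$. Consider the independent events
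$$\mathcal E_1=\{U_n^1<u\},\qquad\mathcal E_2=\{U_m^2\ge u\text{ for all }m\}.$$

**The best action looks bad.** Suppose that $K_n(u)\le\eta/2$ for action $1$. Then its exact backup is below $u$. By Markov's inequality, its frozen backup is at least $u$ with conditional probability at most $B\eta/(2k)\le1/2$. Lemma B.5 gives $\mathbb P(\mathcal E_1)\ge c\eta/\sqrt\ell$.

**Its competitor does not.** Let $\lambda=(\mu_2-u)/(u(1-u))$. For the data of action $2$,
$$\mathbb Ee^{-\lambda z_i(X_i-u)}=\frac{\mu_2}{1+\lambda(1-u)}+\frac{1-\mu_2}{1-\lambda u}=1.$$
Hence $\exp\big(-\lambda[z_0(1-u)+\sum_{i=1}^mz_i(X_i-u)]\big)$ is a martingale with mean $(u/\mu_2)^{n_0}=e^{-4/\ell}$. It exceeds $1$ whenever $Z_m<u$.

Since $\eta\ell\le3/2$, we have $1/(1-\eta)\le e^{2\eta}\le e^{3/\ell}$. Ville's inequality and Lemma B.3 then give
$$\mathbb P(\mathcal E_2)\ge1-e^{-1/\ell}\ge c/\ell.$$

**Part (ii).** The event $\mathcal E_1\cap\mathcal E_2$ has probability at least $\rho=c\eta/\ell^{3/2}$. On it, action $1$ is played at most $n$ times. Every other episode costs $(H-1)(\frac12-\mu_2)\ge cH/(n_0\ell)$. This proves (ii) for $T\ge2n$.

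**Part (iii).** Let step $1$ lead to a uniformly random state, whatever the action. Place a copy of the above decision in each of the $S$ states at step $2$, with $s_\pm$ absorbing from step $3$ on.

The events $\mathcal E_1\cap\mathcal E_2$ of the $S$ copies are independent. At least $S\rho/2$ of them occur, except with probability $e^{-S\rho/8}$. In each such copy, action $1$ is played at most $n$ times. Whenever the policy prescribes it, it is played with conditional probability $1/S$. By the conditional Borel–Cantelli lemma, it is almost surely prescribed only finitely often. Eventually, every episode costs at least $(\rho/2)(H-2)(\frac12-\mu_2)$. ∎

### D.2 End of the proof of Theorem 3.3

Apply Lemma B.5 with $y=\frac k{eB}(2T)^{-1/k}$ to obtain $u$ and $n$. Here $\ell\lesssim L$.

The only decision that matters is at step $H-1$. Action $1$ pays nothing and leads to $s_+$ with probability $1/2$. Every other action pays $u$, so its Q-value is always at least $u$. At step $H$, the state $s_+$ pays $1$. The Q-value of action $1$ is then the scalar backup of Bernoulli$(1/2)$ data.

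Suppose that $K_n(u)\le y$. In any one episode, the backup computed from the first $n$ observations reaches $u$ with probability at most
$$\binom Bky^k\le(eBy/k)^k=\frac1{2T}.$$
With conditional probability at least $1/2$, it does so in none of the $T$ episodes. Action $1$ is then played at most $n$ times. For $T\ge2n$,
$$\mathbb E\,\mathfrak R^T\ge\frac{cy}{\sqrt\ell}\Big(\frac12-u\Big)T\ge\frac{c\,\eta\,T^{1-1/k}}{n_0L^{3/2}}.$$

Finally, fix $S,A,H,n_0$. Then $\theta\le SH\,C\eta L^4(1+CL^4)^{SH-1}=\widetilde O(\eta)$, so the upper bound is $\widetilde O(\sqrt T+\eta T^{1-1/k})$.

Any two-armed Bernoulli bandit can be placed at step $H-1$, so $\overline{\mathfrak R}^T\ge c\sqrt T$ (Auer et al., 2002). This also covers the range $T<Cn_0^2L$, where $T=\widetilde O(\sqrt T)$. The upper and lower bounds therefore match. ∎
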